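\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\len}{len}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Mtr}{\mathbf{M}}
\newcommand{\Atr}{\mathsf{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Hb}{\widetilde H^1_\beta(\Gamma)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Trek Rule on Directed Metric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

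\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Bolin, Simas, Karlsson Strandh and
Wallin that expresses the covariance of an Ornstein--Uhlenbeck field on an
acyclic directed metric graph by a continuous trek rule. The edge equations are
weighted by the transfer factor and added, whereupon the terms at all nonsource
vertices cancel. The equations are never solved, so the proof needs no ordering
of the edges, no induction and no matrix inversion. The same cancellation gives
the rule on graphs with directed cycles, a case left open in the original work,
for every well-posed forward vertex condition. Applied to deterministic
functions, it identifies the reproducing kernel Hilbert space of the field.
\end{abstract}

\vspace{0.5em}
\noindent\textbf{Keywords:}
adjoint equations, directed metric graphs, Ornstein--Uhlenbeck processes,
reproducing kernels, trek rule.

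\section{Introduction}\label{sec:intro}

Measurements taken along rivers, pipes and roads influence one another in the
direction of flow. On trees, such dependence can be described by the moving
averages of \citet{VerHoef2006} and \citet{VerHoef2010}. To go beyond trees,
\citet{Bolin2026} defined Gaussian fields on a directed metric graph $\Gamma$
through
\begin{equation}\label{eq:SDE}
(\kappa+\partial_\Gamma)(\tau u)=\dot W,
\end{equation}
with $\partial_\Gamma$ the edgewise derivative, $\dot W$ white noise, and linear
relations joining the edges. Their main theorem gives the covariance of $u(x)$
and $u(y)$ on an acyclic graph in terms of pairs of routes that lead from a
common ancestor to $x$ and to $y$. It is a continuous counterpart of the trek
rule for linear structural equation models \citep{Wright1934,Drton2018}.

The only earlier proof of which we are aware is the original one
\citep[Appendix~E.3]{Bolin2026}. It orders the edges upstream of $y$
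topologically, substitutes the edge and vertex equations into one another
repeatedly, and matches the resulting terms with routes. This writes $u(y)$ in
terms of the independent inputs, and the It\^o isometry gives the covariance.
The usual proof of the discrete rule performs the same expansion with a
geometric series of matrices \citep[Thm.~4.1]{Drton2018}. On a graph with cycles
the expansion does not terminate, and \citet[Remark~1]{Bolin2026} leave that
case open.

The aim of this paper is to remove the expansion. We multiply each edge equation
by the weight that appears in the statement of the theorem, and add. The vertex
terms cancel, and what remains is the required representation of $u(y)$. The
calculation takes two displayed equations and does not use acyclicity. It
therefore also settles the cyclic case, and it gives short proofs of the results
of \citet{Bolin2026} on the reproducing kernel Hilbert space (RKHS) of the
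field.

Pairing a linear equation with a solution of its adjoint is a classical device.
It is Green's identity for differential equations, and its analogue for networks
is the theorem of \citet{Tellegen1952}, which \citet{Fettweis1971} formulated
for signal-flow graphs. Green's functions have long been used for covariances
\citep{Dolph1952} and for linear stochastic boundary-value problems
\citep{Adams1984,Ocone1989}, of which \eqref{eq:SDE} is an instance. Our
contribution is the observation that this device proves the continuous trek rule
directly from the definition of the route sum.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:acyclic} states
the cancellation identity and the trek rule. Section~\ref{sec:general}, on which
the acyclic case does not depend, treats cycles and the RKHS.
Section~\ref{sec:discussion} compares the two approaches. The proofs are in
Appendix~\ref{app:proofs}, and they rely on no result of \citet{Bolin2026}.

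\section{Directed metric graphs and the model}\label{sec:model}

The definitions in this section are those of \citet{Bolin2026}.

\subsection{Directed metric graphs}

The graph $\Gamma=(\cV,\cE)$ is finite and connected, and each edge $e$ is an
interval $[0,\ell_e]$, $0<\ell_e<\infty$, running from $\tail(e)$ to $\head(e)$.
Since a field may jump at a vertex, it is indexed by the disjoint union
$\widetilde\Gamma=\{(e,t):e\in\cE,\ 0\le t\le\ell_e\}$, and we write
$f(e,t)=f_e(t)$. Integrals over subsets of $\widetilde\Gamma$ are taken edge by
edge.

A \emph{source} is a vertex with no incoming edge, and $\cV_-$ is the set of
sources. As in \citet[Assumption~1]{Bolin2026}, each source $v$ has exactly one
outgoing edge $e_v$. We identify $v$ with the point $(e_v,0)$ and put
$\cE_-=\{e_v:v\in\cV_-\}$.

\subsection{The model and proper OU processes}\label{sec:OU}

Fix $\kappa,\tau>0$. The \emph{inputs} are standard Brownian motions $W_e$,
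$e\in\cE$, and variables $Z_v\sim\mathsf N(0,\sigma_v^2)$, $v\in\cV_-$, with
$0<\sigma_v<\infty$, all mutually independent. A \emph{forward vertex condition}
is a family of real numbers $\beta(e,\hat e)$, $e,\hat e\in\cE$, that vanish
unless $\head(\hat e)=\tail(e)$. In particular, $\beta(e,\cdot)=0$ for
$e\in\cE_-$. In integrated form, \eqref{eq:SDE} is the system
\begin{align}
u_e(t)&=\ee^{-\kappa t}u_e(0)+\tau^{-1}\int_0^t\ee^{-\kappa(t-s)}\,dW_e(s),
&&(e,t)\in\widetilde\Gamma,\label{eq:edge}\\
u_e(0)&=\sum_{\hat e\in\cE}\beta(e,\hat e)\,u_{\hat e}(\ell_{\hat e}),
&&e\notin\cE_-,\label{eq:vertex}\\
u(v)&=Z_v,&&v\in\cV_-.\label{eq:source}
\end{align}
Each identity between random variables is meant almost surely. The trek rule is
stated for the following class of Ornstein--Uhlenbeck (OU) fields.

\begin{definition}\label{def:OU}
A \emph{proper global OU process} on a graph without directed cycles is a
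centred Gaussian field $u$ that satisfies \eqref{eq:edge} and \eqref{eq:source}
for some inputs, and for which each $u_e(0)$, $e\notin\cE_-$, is a measurable
function of the values $u_{\hat e}(\ell_{\hat e})$ with
$\head(\hat e)=\tail(e)$.
\end{definition}

Such a $u_e(0)$ equals its conditional expectation given these values, and
conditional expectations in a centred Gaussian family are linear. Hence, as
\citet{Bolin2026} observe, $u$ satisfies \eqref{eq:vertex} for some forward
condition $\beta$. We fix any such $\beta$.

\section{The acyclic case: cancellation and covariances}\label{sec:acyclic}

\subsection{The transfer factor}\label{sec:transfer}

A \emph{route} $P$ from $z=(e,s)$ to $y=(e_*,t)$ is a sequence of edges
$e=e_0,e_1,\dots,e_k=e_*$ with $\head(e_{i-1})=\tail(e_i)$, where $k=0$ is
allowed only if $s\le t$. Its length is $\len(P)=t-s+\sum_{i<k}\ell_{e_i}$. We
write $z\leadsto y$ if there is such a route. On an acyclic graph, the
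\emph{transfer factor} is the finite sum
\begin{equation}\label{eq:transfer}
\Atr(z,y)=\sum_{P\text{ from }z\text{ to }y}\ee^{-\kappa\len(P)}
\prod_{i=1}^k\beta(e_i,e_{i-1}).
\end{equation}
A route from $(e,s)$ either has $k=0$, or covers the remaining distance
$\ell_e-s$ on $e$ and continues as a route from the start of an edge $e'$.
Therefore $g=\Atr(\cdot,y)$ satisfies the \emph{first-step equation} at
$y=(e_*,t)$,
\begin{equation}\label{eq:first}
g_e(s)=\ind_{\{e=e_*,\,s\le t\}}\,\ee^{-\kappa(t-s)}+b_e\,\ee^{-\kappa(\ell_e-s)},
\qquad b_e:=\sum_{e'\in\cE}\beta(e',e)\,g_{e'}(0),
\end{equation}
for all $(e,s)\in\widetilde\Gamma$. The coefficients in \eqref{eq:first} are the
transposes of those in \eqref{eq:vertex}, and this produces the following
identity.

\begin{lemma}\label{lem:cancel}
Let $\Gamma$ be any graph as in Section~\ref{sec:model}, with or without cycles.
If $u$ satisfies \eqref{eq:edge} and \eqref{eq:vertex}, and the deterministic
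function $g$ satisfies \eqref{eq:first} at $y\in\widetilde\Gamma$, then
\begin{equation}\label{eq:rep}
u(y)=\sum_{v\in\cV_-}g(v)\,u(v)
+\tau^{-1}\sum_{e\in\cE}\int_0^{\ell_e}g_e(s)\,dW_e(s).
\end{equation}
\end{lemma}

The lemma can be read as a conservation law for the product $gu$. Along an edge,
the growth of $g$ offsets the decay of $u$, so $gu$ changes only through the
noise. At a nonsource vertex, the totals of $gu$ that arrive and leave are
equal. At $y$, the function $g$ drops by one, which withdraws the amount $u(y)$.
This amount must equal what the sources and the noise have supplied.

\subsection{Covariance functions}

Let $\mathcal C^\uparrow(x,y)=\{z\in\widetilde\Gamma:z\leadsto x,\ z\leadsto y\}$
be the set of common ancestors of $x$ and $y$. Taking covariances in
\eqref{eq:rep} gives the trek rule.

\begin{theorem}\label{thm:trek}
Suppose that $\Gamma$ is acyclic and that $u$ is a proper global OU process. For
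all $x,y\in\widetilde\Gamma$, the covariance $r(x,y)=\Cov(u(x),u(y))$ is
\begin{equation}\label{eq:trek}
r(x,y)=\sum_{v\in\cV_-\cap\,\mathcal C^\uparrow(x,y)}
\sigma_v^2\,\Atr(v,x)\,\Atr(v,y)
+\tau^{-2}\int_{\mathcal C^\uparrow(x,y)}\Atr(z,x)\,\Atr(z,y)\,dz.
\end{equation}
\end{theorem}

Theorem~1 of \citet{Bolin2026} is the case in which $x$ and $y$ are not edge
endpoints and $\beta(e,\hat e)$ is the same for all edges $e$ leaving
$\head(\hat e)$. Neither restriction is needed here.

\section{General graphs: well-posedness and the reproducing kernel Hilbert space}
\label{sec:general}

We now allow directed cycles and let $\beta$ be any forward condition.

\subsection{Covariances in the presence of cycles}

Following \citet{Bolin2026}, let $\Mtr$ be the matrix with entries
$\Mtr_{e,\hat e}=\beta(e,\hat e)\ee^{-\kappa\ell_{\hat e}}$. Equation
\eqref{eq:first} expresses $g$ through the vector $a=(g_e(0))_{e\in\cE}$. The
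only constraint on $a$ is the case $s=0$, which reads
$(I-\Mtr^\top)a=\ee^{-\kappa t}\delta_{e_*}$, where $\delta_{e_*}$ is a
coordinate vector. Moreover, $b_e\ee^{-\kappa\ell_e}=(\Mtr^\top a)_e$. Thus, if
$I-\Mtr$ is invertible, \eqref{eq:first} has the unique solution
\begin{equation}\label{eq:resolvent}
\Atr\bigl((e,s),(e_*,t)\bigr)
:=\ee^{-\kappa(t-s)}\Bigl\{\ind_{\{e=e_*,\,s\le t\}}
+\bigl[(I-\Mtr)^{-1}\Mtr\bigr]_{e_*,e}\Bigr\},
\end{equation}
which we take as the transfer factor. Resolvent formulas of this type are known
for deterministic transport on networks \citep{Kramar2005}.

The routes in \eqref{eq:transfer} with a given $k\ge1$ contribute
$\ee^{-\kappa(t-s)}(\Mtr^k)_{e_*,e}$ in total. Hence \eqref{eq:transfer}
converges absolutely to \eqref{eq:resolvent} whenever the matrix $|\Mtr|$ of
absolute values has spectral radius $\rho(|\Mtr|)<1$. This includes acyclic
graphs, for which $|\Mtr|$ is nilpotent. The next result does not require this
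convergence.

\begin{proposition}\label{prop:cyclic}
Suppose that $I-\Mtr$ is invertible. Then
\eqref{eq:edge}--\eqref{eq:source} has a solution, which is unique up to
modification. It is centred Gaussian, and its covariance is \eqref{eq:trek} with
$\Atr$ given by \eqref{eq:resolvent}.
\end{proposition}

\begin{example}
Let $\Gamma$ be a single loop of length $\ell$ with coefficient $\beta$, and
suppose that $q:=\beta\ee^{-\kappa\ell}\ne1$. Then $\Atr(s,t)$ equals
$\ee^{-\kappa(t-s)}/(1-q)$ for $s\le t$ and $q\,\ee^{-\kappa(t-s)}/(1-q)$ for
$s>t$. For $0\le x\le y\le\ell$, formula \eqref{eq:trek} becomes
\[
r(x,y)=\frac1{2\kappa\tau^2}\left\{
\frac{\ee^{-\kappa(y-x)}+q\,\ee^{\kappa(y-x)}}{1-q}
+\frac{(\beta^2-1)\,\ee^{-\kappa(x+y)}}{(1-q)^2}\right\}.
\]
For $\beta=1$ this is the covariance of the periodic OU process. It remains
valid for $|q|>1$, where the sum over routes diverges.
\end{example}

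\subsection{The energy form and its reproducing kernel}

Let $L_2(\Gamma)=\bigoplus_eL_2(0,\ell_e)$ and
$\widetilde H^1(\Gamma)=\bigoplus_eH^1(0,\ell_e)$, and let $\Hb$ consist of the
functions in $\widetilde H^1(\Gamma)$ that satisfy \eqref{eq:vertex}. With
$Lf=f'+\kappa f$ on each edge, the energy form of the model is
\[
a^0_\Gamma(f,h)=\sum_{v\in\cV_-}\sigma_v^{-2}f(v)h(v)
+\tau^2\langle Lf,Lh\rangle_{L_2(\Gamma)}.
\]
The following result is due to \citet[Lemma~2 and Propositions~2--3]{Bolin2026}.
We obtain it from the deterministic version of Lemma~\ref{lem:cancel}, which is
the reproducing property written in terms of the inputs.

\begin{proposition}\label{prop:rkhs}
The form $a^0_\Gamma$ is an inner product on $\Hb$ if and only if $I-\Mtr$ is
invertible. In that case its norm is equivalent to that of
$\widetilde H^1(\Gamma)$, and $(\Hb,a^0_\Gamma)$ is the RKHS of the covariance
$r$ in Proposition~\ref{prop:cyclic}.
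\end{proposition}

\begin{remark}\label{rem:continuity}
Under the flow-weighted condition $K_1$ of \citet{Bolin2026}, the numbers
$\beta(e,\cdot)$ are nonnegative and sum to one for each $e\notin\cE_-$. Then
$\rho(|\Mtr|)\le\|\Mtr\|_\infty\le\max_e\ee^{-\kappa\ell_e}<1$, so both
propositions apply on every graph. The functions in $\widetilde H^1(\Gamma)$
that are continuous at the vertices satisfy $K_1$, because an average of equal
values is their common value. They form a closed subspace, which inherits the
inner product, the norm equivalence and the RKHS property. The continuity
condition thus needs no separate argument, although its kernel is in general not
\eqref{eq:trek}.
\end{remark}

\section{Discussion}\label{sec:discussion}

The present proof of Theorem~\ref{thm:trek} shares two standard facts with the
original one, namely the linearity of Gaussian regression and the It\^o
isometry. The difference lies in the representation \eqref{eq:rep}, which
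carries the content of the theorem. The original derivation is brief, but it is
a recursion through the upstream graph in which every input is followed along
every route. Here each edge equation and each vertex equation enters a single
finite sum, and routes are needed only to read off \eqref{eq:first} and the
support of $\Atr$. This is why cycles cause no further difficulty: an infinite
sum of random variables never arises.

The identity also shortens the surrounding theory. \citet{Bolin2026} use a
compactness argument for the norm equivalence, a maximum principle for the
continuity condition, and the behaviour of Cameron--Martin spaces under linear
maps for the RKHS. None of these is needed for Proposition~\ref{prop:rkhs} and
Remark~\ref{rem:continuity}.

A limitation is that the cancellation requires a forward condition. We do not
obtain a route formula for the covariance when continuity is imposed at a vertex
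with several inflows.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:acyclic}}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Integrate \eqref{eq:first} against $\tau^{-1}dW_e$ and evaluate the two
integrals by \eqref{eq:edge}:
\begin{align*}
\tau^{-1}\int_0^{\ell_e}g_e\,dW_e
&=\ind_{\{e=e_*\}}\bigl\{u(y)-\ee^{-\kappa t}u_e(0)\bigr\}
+b_e\bigl\{u_e(\ell_e)-\ee^{-\kappa\ell_e}u_e(0)\bigr\}\\
&=\ind_{\{e=e_*\}}\,u(y)+b_e\,u_e(\ell_e)-g_e(0)\,u_e(0),
\end{align*}
where the second line uses \eqref{eq:first} at $s=0$. Now sum over $e$. By the
definition of $b_e$ and \eqref{eq:vertex},
\[
\sum_e b_e\,u_e(\ell_e)
=\sum_{e'}g_{e'}(0)\sum_e\beta(e',e)\,u_e(\ell_e)
=\sum_{e'\notin\cE_-}g_{e'}(0)\,u_{e'}(0).
\]
Hence all endpoint terms cancel except $-\sum_{v\in\cV_-}g(v)u(v)$, which gives
\eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trek}]
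By Sections~\ref{sec:OU} and~\ref{sec:transfer}, Lemma~\ref{lem:cancel} applies
at $x$ with $g=\Atr(\cdot,x)$ and at $y$ with $g=\Atr(\cdot,y)$. The inputs are
independent, so the It\^o isometry gives
\[
r(x,y)=\sum_{v\in\cV_-}\sigma_v^2\,\Atr(v,x)\Atr(v,y)
+\tau^{-2}\int_{\widetilde\Gamma}\Atr(z,x)\Atr(z,y)\,dz.
\]
This is \eqref{eq:trek}, since $\Atr(z,x)\Atr(z,y)=0$ for
$z\notin\mathcal C^\uparrow(x,y)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:general}}

\begin{proof}[Proof of Proposition~\ref{prop:cyclic}]
For existence we use the construction of \citet{Bolin2026}. Define $u$ by
\eqref{eq:edge} from a vector $\eta$ of initial values. Then \eqref{eq:vertex}
and \eqref{eq:source} together read $(I-\Mtr)\eta=\xi$, where $\xi_{e_v}=Z_v$
for $v\in\cV_-$ and
\[
\xi_e=\tau^{-1}\sum_{\hat e}\beta(e,\hat e)
\int_0^{\ell_{\hat e}}\ee^{-\kappa(\ell_{\hat e}-s)}\,dW_{\hat e}(s),
\qquad e\notin\cE_-.
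\]
So $\eta=(I-\Mtr)^{-1}\xi$ gives a solution.

By Lemma~\ref{lem:cancel}, every solution satisfies \eqref{eq:rep} with
$g=\Atr(\cdot,y)$ and $u(v)=Z_v$. It is therefore unique up to modification and
centred Gaussian. By the Cayley--Hamilton theorem, $(I-\Mtr)^{-1}\Mtr$ is a
linear combination of positive powers of $\Mtr$, so \eqref{eq:resolvent} gives
$\Atr(z,y)=0$ unless $z\leadsto y$. The covariance calculation in the proof of
Theorem~\ref{thm:trek} now applies unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rkhs}]
If $\Mtr\eta=\eta\ne0$, then $\eta$ vanishes on $\cE_-$, and
$f_e(t)=\eta_e\ee^{-\kappa t}$ is a nonzero element of $\Hb$ with
$a^0_\Gamma(f,f)=0$.

Suppose instead that $I-\Mtr$ is invertible. We follow the standard passage from
a Green's function to a reproducing kernel \citep{Kimeldorf1971}. In the Hilbert
space $\mathcal H=\mathbb R^{\cV_-}\oplus L_2(\Gamma)$, put
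\[
Tf=\bigl((\sigma_v^{-1}f(v))_v,\ \tau Lf\bigr),\qquad
\Phi_y=\bigl((\sigma_v\Atr(v,y))_v,\ \tau^{-1}\Atr(\cdot,y)\bigr),
\]
so that $a^0_\Gamma(f,h)=\langle Tf,Th\rangle_{\mathcal H}$ and
$r(x,y)=\langle\Phi_x,\Phi_y\rangle_{\mathcal H}$. Since
$(\ee^{\kappa s}f_e)'=\ee^{\kappa s}Lf_e$, every $f\in\Hb$ satisfies
\eqref{eq:edge} with $\tau Lf_e(s)\,ds$ in place of $dW_e(s)$. The only property
of the integral used in the proof of Lemma~\ref{lem:cancel} is linearity, and
hence
\begin{equation}\label{eq:reproduce}
f(y)=\langle Tf,\Phi_y\rangle_{\mathcal H},
\qquad f\in\Hb,\ y\in\widetilde\Gamma.
\end{equation}
Thus $T:\Hb\to\mathcal H$ is injective. It is also surjective: given
$(c,\varphi)\in\mathcal H$, the existence step of the preceding proof, with
$\sigma_vc_v$ in place of $Z_v$ and $\varphi_e(s)\,ds$ in place of $dW_e(s)$,
produces $f\in\Hb$ with $Tf=(c,\varphi)$. So $(\Hb,a^0_\Gamma)$ is a Hilbert
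space. For $k_x=T^{-1}\Phi_x$, equation \eqref{eq:reproduce} gives both
$a^0_\Gamma(f,k_x)=f(x)$ and $k_x(y)=r(x,y)$, so $r$ is its reproducing kernel.

Finally, $T$ is bounded on $\widetilde H^1(\Gamma)$, because $L$ and the endpoint
evaluations are. Conversely, $\Atr$ is bounded by \eqref{eq:resolvent}, so
\eqref{eq:reproduce} gives $\|f\|_{L_2(\Gamma)}\le C\|Tf\|_{\mathcal H}$ on
$\Hb$ for a constant $C$. The identity $f'=Lf-\kappa f$ then gives a bound of
the same form for $\|f'\|_{L_2(\Gamma)}$, and the two norms are equivalent.
\end{proof}

\end{document}
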